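# The Regret–Stability Frontier of Variance-Aware Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a variance-aware bandit algorithm must pay to make its arm-pulling numbers predictable. Suppose the regret must be at most $\Lambda\sigma_{\mathsf{sub}}\sqrt T+T^{o(1)}$, where $\sigma_{\mathsf{sub}}$ is the unknown largest standard deviation of a suboptimal arm. Suppose also that the logarithm of each pulling number must have standard deviation at most $\epsilon$. For any fixed number of arms $K$, the smallest possible $\Lambda$ is asymptotic to $\frac{\log T}{2\epsilon}+\frac{\epsilon}{2}$. This curve ends at $\sqrt{\log T}$, the exact optimum when stability is not required. For $K=T^{o(1)}$ and $\epsilon\le(\log\log T)^{-1/2}$, the optimum is of order $(\sqrt K+\log T)/\epsilon$, so the logarithmic price does not grow with the number of arms. Consequently, the UCB-V rate $\sigma_{\mathsf{sub}}\sqrt{KT\log T}$ is compatible with stability if and only if $K/\log T\to\infty$. A single index algorithm attains all of these bounds.

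## 1 Introduction

A bandit instance consists of $K$ reward laws on $[0,1]$, with means $\mu_a$, variances $\sigma_a^2$ and gaps $\Delta_a\equiv\mu_{a^\star}-\mu_a$, where $a^\star$ is an optimal arm. A policy that pulls arm $a$ exactly $n_{a,T}$ times in $T$ rounds has regret $\mathrm{Reg}(T)\equiv\sum_a\Delta_an_{a,T}$. Policies may be randomized and may depend on $T$.

Fan, Han, Lv, Xu and Zhou [1] proved two things about the UCB-V algorithm of [2]. Its regret scales with the variances of the suboptimal arms, and improves further when the optimal arm is noisy. Yet on some instances its pulling numbers are not asymptotically deterministic, although those of the canonical UCB are [4, 5]. They asked for variance-aware algorithms with stronger stability guarantees. We determine which guarantees are possible, and at what cost.

Throughout, $2\le K\le T^{o(1)}$ and $\sigma_{\mathsf{sub}}\equiv\max_{a\ne a^\star}\sigma_a$.

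**Definition 1.** A sequence of policies has *regret factor* $\Lambda=\Lambda_T$ if
$$\sup_\nu\big\{\mathbb E_\nu\mathrm{Reg}(T)-\Lambda\,\sigma_{\mathsf{sub}}\sqrt T\big\}\le T^{o(1)},$$
where the supremum is over all instances. Its *instability* is
$$\mathcal I_T\equiv\sup_\nu\max_a\ \mathrm{sd}_\nu\big(\log(1\vee n_{a,T})\big).$$
It is *stable* if, along every sequence of instances and arms, $n_{a,T}/n^\star_{a,T}\to1$ in probability for some deterministic $n^\star_{a,T}\to\infty$.

UCB-V has regret factor $O(\sqrt{K\log T})$ [1, Theorem 5]. Our upper bounds hold for every choice of $a^\star$. Our lower bounds use the regret guarantee only where $a^\star$ is unique.

| Number of arms | Constraint | Smallest regret factor |
|---|---|---|
| $o(\log T/\log\log T)$ | $\mathcal I_T\le\epsilon\le\sqrt{\log T}$ | $\sim\frac{\log T}{2\epsilon}+\frac\epsilon2$ |
| $o(\log T/\log\log T)$ | none | $\sim\sqrt{\log T}$ |
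| $T^{o(1)}$ | $\mathcal I_T\le\epsilon\le(\log\log T)^{-1/2}$ | $\asymp(\sqrt K+\log T)/\epsilon$ |

Table 1: The frontier, for $\epsilon\ge T^{-o(1)}$.

### 1.1 Our Contributions

**The exact frontier.** We find the optimal regret factor, with its leading constant, across the whole range of instability in Table 1. The lower bound applies to every policy. The upper bound needs no knowledge of the variances and retains the refined dependence on $\sigma_{a^\star}$ found in [1].

**The role of the number of arms.** The logarithmic price of stability is added to $\sqrt K$ rather than multiplied by it. With $O(\log T)$ arms, every policy with the regret factor of UCB-V is unstable. When $K/\log T\to\infty$, a stable policy achieves a regret factor of smaller order.

**Consequences for inference.** With a regret factor $O(\log T)$, no estimator of nearly parametric accuracy is asymptotically normal on a deterministic scale along all instance sequences. Debiasing cannot repair this.

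**Notation.** Write $\ell\equiv\log T$, let $T^{-o(1)}\le\epsilon\le\sqrt\ell$, and put
$$L\equiv\frac{\ell}{2\epsilon}+\frac\epsilon2\ \ge\sqrt\ell .$$
The symbols $c,C$ denote positive absolute constants, and $\|\cdot\|_k$ is the $L^k$ norm. Statements hold for large $T$, uniformly over instances. In the upper bounds we take $a^\star=1$.

## 2 A stabilized index and implicit bounds for arm-pulling numbers

Fix a sufficiently small $\delta>0$, a sufficiently large $A=A(\delta)$, and a sufficiently large absolute constant $A_0$. Set
$$\gamma\equiv A\big(\epsilon^{-1}+\sqrt{\log\ell}\big),\qquad P\equiv KL,\qquad\beta\equiv P^{A_0},\qquad\rho\equiv P^{-20}.$$

The variance of a clearly inferior arm cannot be learned cheaply, so we discount it. Define $v_a\equiv\sigma_a^2e^{-\Delta_a/\sigma_a^2}$, with $v_a=0$ if $\sigma_a=0$. Then $v_1=\sigma_1^2$ and $v_a\le\sigma_a^2\le v_a+\Delta_a$. Put
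$$
\begin{gathered}
W\equiv\sum_av_a+\frac{\beta^3}{T},\quad h\equiv\sqrt{\frac WT},\quad\omega\equiv\max_a\frac{v_a}{W},\quad q\equiv1-\omega,\quad r\equiv\omega^{1/6}\vee\ell^{-1},\\
\tau\equiv rh\big(\epsilon^{-1}+\gamma q^{1/8}\big),\qquad\pi_a\equiv\frac{v_a}W+\frac1K,\qquad\theta_a\equiv(1+\delta)\Big(\frac{2v_a}W-1\Big)_+ .
\end{gathered}\tag{1}
$$
With $\psi(s)\equiv s(2+|\log(s/h)|)$ and $\psi(0)\equiv0$, let
$$\varphi_a(x)\equiv\psi\Big(\frac{\sigma_a}{\sqrt x}\Big)+\frac\beta x,\qquad\chi(x)\equiv\frac\ell{2\epsilon}+\min\Big\{\frac{\epsilon T}{2x},\ \ell\sqrt{\frac Tx}\Big\}.$$
The population index of arm $a$ after $x$ pulls is
$$F_a(x)\equiv\mu_a+\gamma\varphi_a(x)+\tau\log\frac{T\pi_a}x+\theta_ah\chi(x).\tag{2}$$
It is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. Denote its inverse by $N_a$.

The second term of (2) is a Bernstein-type bonus. The third makes $\log N_a$ Lipschitz with constant $1/\tau$. The fourth favors an arm that carries more than half of the variance. At most one arm does, which is why the logarithmic price is paid only once.

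---

**Algorithm 1** Stabilized variance-aware UCB

1. *Pilot.* Pull each arm once. Let $m_a$ be the current count of arm $a$, and let hats denote plug-in estimates from empirical means and variances. While some arm has $m_a(\widehat\Delta_a+\widehat W)<\beta$, pull such an arm with the smallest $m_a$.
2. Freeze $\widehat h,\widehat\tau,\widehat\pi_a,\widehat\theta_a$. Set the pilot rewards aside and pull each arm once more.
3. *Main phase.* Until round $T$, pull an arm with the largest index. An arm with $n$ post-pilot rewards has index $I_a(n)$. This is $F_a(n)$ with $\mu_a,\sigma_a$ estimated from those rewards and $h,\tau,\pi_a,\theta_a$ replaced by their frozen values.

---

Let $T_0$ be the length of the pilot and $n_a\equiv n_{a,T}-m_a$. Generate the post-pilot rewards of each arm in advance, and let $\xi_a(n)$ be the mean of the first $n$ of them minus $\mu_a$. Put
$$Z_a\equiv1\vee\max_{n\le T^2}\frac{|\xi_a(n)|}{\varphi_a(n)},\qquad\zeta_a\equiv\Big(1+\frac{3Z_a}\gamma\Big)^4-1 .$$
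These variables are independent across arms.

**Proposition 1.** *On an event $\mathcal G$ of probability at least $1-1/T$, the following hold for every arm $a$.*

*(a) $m_a\le3\beta/(\Delta_a+W)$, and $T_0\le\rho T$.*

*(b) $|I_a(n)-F_a(n)-\xi_a(n)|\le\rho(\varphi_a(n)+\tau)$ for all $n\le T$.*

*(c) There are a common level $\widehat\lambda$ and integers $k_a\le n_a$ such that $I_a(k_a)\le\widehat\lambda$ and $I_a(n)\ge\widehat\lambda$ for all $n<n_a$. Both $k_a/N_a(\widehat\lambda)$ and $n_a/N_a(\widehat\lambda)$ lie in $[1-\zeta_a,1+\zeta_a]$.*

The proof is in Appendix B. Since $\|\zeta_a\|_2\le C/\gamma$, stability reduces to the concentration of the single random variable $\widehat\lambda$.

## 3 Stability of arm-pulling numbers

### 3.1 Stability on every instance

**Theorem 1.** *For every instance there are deterministic $n^\star_{a,T}\ge\beta$ such that Algorithm 1 satisfies*
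$$\max_a\big\|\log(n_{a,T}/n^\star_{a,T})\big\|_2\le(1+C\sqrt\delta)\,\epsilon .$$

In particular, the algorithm is stable whenever $\epsilon\to0$, with no separation condition on gaps or variances. The proof, in Appendix C.1, has two cases. If one arm carries most of the variance, we control $\widehat\lambda$ with a sharp constant. Otherwise the errors of different arms average out, which permits the factor $r$ in (1) and saves a factor $\log K$ in the regret. In that case the noiseless allocation need not be an accurate enough center, so we construct one from first-passage times.

### 3.2 Hard instances for every policy

**Theorem 2.** *Consider any policies with regret factor $1\le\Lambda\le T^{o(1)}$.*

*(i) There are an instance and $k\ge1$ such that*
$$\mathbb P(n_{1,T}\le k)\wedge\mathbb P\big(n_{1,T}\ge kT^{1/(27\Lambda)}\big)\ge1/5.$$

*(ii) Suppose $\Lambda=O(\log T)$. Let $\widehat\mu$ be any estimator such that*
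$$\mathbb P\big(\sqrt{n_{1,T}}\,|\widehat\mu-\mu_1|\le T^{1/10}\sigma_1\big)\to1$$
*along every instance sequence. Then, along some sequence in which arm 1 has bounded kurtosis, no deterministic $s_T$ gives $(\widehat\mu-\mu_1)/s_T\Rightarrow\mathcal N(0,1)$.*

The proof is in Appendix C.2. The sample mean meets the condition in (ii), by Kolmogorov's inequality on dyadic blocks. Under a stable policy it is asymptotically normal whenever the kurtosis is bounded, by the usual martingale argument [3, 5]. Part (ii) concerns deterministic scales and does not exclude inference with random normalization.

## 4 Refined regret and the frontier

Define
$$\mathcal B_2\equiv\sqrt T\,\frac{\sum_{a\ne a^\star}\sigma_a^2}{\sqrt{\sum_a\sigma_a^2}},\qquad\mathcal B_\infty\equiv\sqrt T\,\frac{\sigma_{\mathsf{sub}}^2}{\sqrt{\sigma_{\mathsf{sub}}^2+\sigma_{a^\star}^2}},$$
with $0/0=0$. The refined bound of [1] has leading term $O(\sqrt\ell\,\mathcal B_2)$.

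**Theorem 3.** *For some $C_\delta$ depending only on $\delta$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le(1+2\delta)L\,\mathcal B_\infty+C_\delta\big(\epsilon^{-1}+\sqrt{\log\ell}\big)\big(\mathcal B_2+\mathcal B_\infty\log^3K\big)+\beta^3 .$$

**Optimality.** The next result matches the first term exactly and the second in order.

**Theorem 4.** *Any policies with regret factor $\Lambda$ satisfy $\Lambda\ge(1-o(1))\sqrt\ell$. If also $\mathcal I_T\le\epsilon$, then*
$$\Lambda\ge(1-o(1))L\qquad\text{and}\qquad\Lambda\ge c\sqrt K\,(1+\epsilon^{-1}).$$

Both proofs are in Appendix D.

**Corollary 1.** *The statements in Table 1 hold.*

*Proof.* Run Algorithm 1 with $\epsilon/(1+C\sqrt\delta)$ in place of $\epsilon$, so that $\mathcal I_T\le\epsilon$. We have $\mathcal B_\infty\le\sigma_{\mathsf{sub}}\sqrt T$, $\mathcal B_2\le\sigma_{\mathsf{sub}}\sqrt{KT}$ and $\beta=T^{o(1)}$. The regret factor is therefore at most
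$$(1+C\sqrt\delta)L+C_\delta\sqrt K\big(\epsilon^{-1}+\sqrt{\log\ell}\big).\tag{3}$$
Theorem 4 now gives the third row. If $K=o(\ell/\log\ell)$, the second term of (3) is $o(L)$, and letting $\delta\to0$ slowly gives the first row. Taking $\epsilon=\sqrt\ell$ gives the second. ∎

**Corollary 2.** *Stable policies with regret factor $O(\sqrt{K\log T})$ exist if and only if $K/\log T\to\infty$. In that case the factor can be made $o(\sqrt{K\log T})$.*

*Proof.* If $K=O(\ell)$ along a subsequence, then $\Lambda=O(\ell)$ there, and Theorem 2(i) rules out stability. Otherwise use (3) with $\epsilon=(\ell/K)^{1/4}\vee\ell^{-1/4}$. ∎

**Conclusion.** We have found the exact exchange rate between variance-aware regret and predictable allocation, and its order for many arms. Two limitations remain. For many arms and $\epsilon>(\log\log T)^{-1/2}$, our bounds differ by a factor of up to $\sqrt{\log\log T}$. Also, the additive term $\beta^3$ is a polynomial of large degree in $K$, $\log T$ and $1/\epsilon$, so Algorithm 1 establishes attainability but is not tuned for practice.

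## A Additional related works

**Stability and its cost.** The notion goes back to Lai and Wei [3] and was established for UCB in [4, 5, 6]. Praharaj and Khamaru [7] showed that several minimax-optimal algorithms lack it. The closest quantitative results are due to Chen and Lu [8] and to Wang, Ye and Zhong [9]. The former prove that worst-case regret times the worst-case standard deviation of $n_{a,T}$ is $\Omega(T^{3/2})$, and the latter attain this within a factor $\log K$. That measure does not register relative fluctuations of rarely pulled arms, and those regret bounds do not adapt to the variances. Halder et al. [10] obtain relative stability by regularization, with regret $K\sqrt T$ times a polylogarithmic factor.

**Ideas used here.** The term $\tau\log(T/n)$ appears in [9] with a preset coefficient. The common-level description of index policies follows [6], and the logarithm in $\psi$ is modeled on MOSS [12]. Bounding the variance of an allocation by its sensitivity is the approach of [11], and of [8] in bandits. Favoring one arm is studied in [13], and the endpoint $\sqrt{T\log T}$ has full-information analogues [14, 15].

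## B Proofs for Section 2

We use the following consequences of the definitions:
$$\gamma\le L,\quad\gamma^2\ge A^2\log L,\quad Th\ge\beta^{3/2},\quad W\le K,\quad L^{-3}h\le\tau\le2\gamma rh .\tag{4}$$
The constant $A_0$ is chosen so that each of the finitely many quantities $P^C\beta^{-c}$ below is at most $\rho$.

Let $b_a(x)\equiv\gamma\varphi_a(x)+\theta_ah\{\chi(x)-\ell/(2\epsilon)\}$. Since $s\psi'(s)/\psi(s)\in[1/2,3/2]$, we have almost everywhere
$$-\frac{xb_a'(x)}{b_a(x)}\in\Big[\frac14,1\Big],\qquad-\frac{xF_a'(x)}{\tau+b_a(x)}\in\Big[\frac14,1\Big].\tag{5}$$

*Proof of Proposition 1.* Apply Bernstein's inequality to the rewards and to their squared deviations. With probability at least $1-1/T$, for every arm, both phases and all $n\le T$, the estimates from $n$ rewards satisfy
$$|\widehat\mu-\mu|\le C\big(\sigma\sqrt{\ell/n}+\ell/n\big),\qquad|\widehat\sigma-\sigma|\le C\sqrt{\ell/n}.\tag{6}$$
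Call this event $\mathcal G$. On it, $|\widehat\mu-\mu|+|\widehat\sigma^2-\sigma^2|\le\alpha(\widehat\sigma^2+\beta/n)$, where $\alpha\equiv C\sqrt{\ell/\beta}$.

**(Step 1: the pilot.)** Let $w=\beta/m_a$ if the pilot loop is about to pull $a$, and $w=\widehat W$ if it has ended. In both cases $\widehat W\le w$, and every arm $b$ has $\beta/m_b\le\widehat\Delta_b+w$ and $\widehat\sigma_b^2\le\widehat\Delta_b+w$. The errors in its mean and variance are thus at most $2\alpha(\widehat\Delta_b+w)$. It follows that the largest true and empirical means differ by at most $2\alpha w$, and that $|\Delta_b-\widehat\Delta_b|\le4\alpha(\widehat\Delta_b+w)$.

We claim that $|v_b-\widehat v_b|\le C\alpha\ell^2w$. Both partial derivatives of $g(u,D)=ue^{-D/u}$ are at most $(1+t)e^{-t}\le1$ in absolute value, where $t=D/u$. This proves the claim if $\widehat\Delta_b\le w$.

Otherwise, follow the segment from $(\widehat\sigma_b^2,\widehat\Delta_b)$ to $(\sigma_b^2,\Delta_b)$. Along it, $g$ has derivative at most
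$$C\alpha D(1+t)e^{-t}=C\alpha t(1+t)g$$
in absolute value. Treating $t\le2\ell$ and $t>2\ell$ separately bounds this by $C\alpha\ell^2(g+1/T)$. Grönwall's inequality proves the claim, because $\widehat v_b+1/T\le w$.

Hence $|W-\widehat W|\le CK\alpha\ell^2w$. If $a$ is about to be pulled, then $\widehat\Delta_a+\widehat W<w$, so $\Delta_a+W\le2\beta/m_a$. This gives the bound on $m_a$, and $T_0\le3KT/\beta^2$. Part (a) follows.

**(Step 2: the index.)** At the end of the pilot, $\widehat W$ and all $\widehat v_a$ have error at most $P^C\beta^{-c}W$. By (1) and (4), the ratios $\widehat h/h$, $\widehat\tau/\tau$ and $\widehat\pi_a/\pi_a$ are within $P^C\beta^{-c}$ of one, and $|\widehat\theta_a-\theta_a|\le P^C\beta^{-c}$.

Replacing $h$ by $\widehat h$ changes $\psi(s)$ by at most $s|\log(\widehat h/h)|$. By (6), estimating $\sigma_a$ moves the argument of $\psi$ by at most $C\sqrt\ell/n$, and hence moves $\psi$ by at most $C\ell^{3/2}/n$. Finally, $\theta_a=\widehat\theta_a=0$ unless $v_a\ge W/3$, in which case $h\sqrt{T/n}\le\varphi_a(n)$. These estimates give (b).

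**(Step 3: the level.)** Let $\widehat\lambda$ be the smallest winning index of the main phase, and let $k_a$ be the counts just before a round in which it occurs. This gives the first sentence of (c).

Put $u=2Z_a/\gamma$. By (b), $|I_a(n)-F_a(n)|\le ub_a(n)+\rho\tau$. By (5),
$$I_a(n)\le F_a\big(n(1+u)^{-4}\big),\qquad\text{and}\qquad I_a(n)\ge F_a\big(n(1-u)^{-4}\big)\ \text{ if }u<1.$$
Therefore
$$(1-u)_+^4N_a(\widehat\lambda)\le k_a\le n_a\le(1+u)^4N_a(\widehat\lambda)+1 .$$
Some arm has $n_b\ge T/(2K)$, so $\widehat\lambda\le I_b(n_b-1)\le1+T^{-1/2+o(1)}$. Since $F_a(\beta)\ge\gamma>2$, we get $N_a(\widehat\lambda)\ge\beta$. The additive one is thus absorbed into $\zeta_a$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 1

We use Lemmas 2 and 3 of Appendix E. The main step is the following.

**Lemma 1.** *There are a deterministic $\lambda_0$ with $\sum_aN_a(\lambda_0)\in[T/2,2T]$ and an event $\mathcal E\subset\mathcal G$ with $\mathbb P(\mathcal E^c)\le CL^{-30}$ such that*
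$$\|(\widehat\lambda-\lambda_0)\mathbf 1_{\mathcal E}\|_2\le(1+C\sqrt\delta)\,\epsilon\tau .$$

Once $\lambda_0$ is chosen, we write $x_a\equiv N_a(\lambda_0)$ and $D_a\equiv\tau+b_a(x_a)$.

*Proof when $\omega>1/2$.* In this case (1) gives
$$\epsilon\tau\ge h,\qquad\tau\ge\gamma hq^{1/8}/2.\tag{7}$$
Choose $\lambda_0$ so that $\sum_ax_a=T$, and put $d=\widehat\lambda-\lambda_0$. Let $j$ be the arm with $v_j=\omega W$, and let $p=1-x_j/T$. Let $\bar\zeta$ and $\bar D$ be the averages of $\zeta_b$ and $D_b$ over $b\ne j$, with weights proportional to $x_b$. Take $\mathcal E=\mathcal G\cap\{\bar\zeta\vee\zeta_j\le\delta^2\}$, whose probability is controlled by Lemma 2.

By (5), $|F_b'|\le CD_b/x_b$ on $[x_b/2,2x_b]$. Clipping $N_b(\widehat\lambda)$ to this interval and using Proposition 1(c) gives, for every arm,
$$\mathrm{sgn}(d)(x_b-n_b)\ge x_b\big\{c\,(1\wedge|d|/D_b)-2\zeta_b\big\}.\tag{8}$$
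Arms with $D_b\le2\bar D$ carry at least half of the weight. Summing (8) over $b\ne j$ therefore gives
$$\mathrm{sgn}(d)(x_j-n_j)\le T_0+pT\big\{2\bar\zeta-c\,(1\wedge|d|/\bar D)\big\}.\tag{9}$$

**Case 1: $p\ge\delta$.** By (8), the left side of (9) is at least $-2T\zeta_j$. Also $T_0\le T\zeta_j$. Hence $1\wedge|d|/\bar D\le C(\bar\zeta+\zeta_j)/\delta$, which is less than one on $\mathcal E$. Lemma 3(ii) and (7) give $\bar D\le C\tau/\delta$. Thus, for $A$ large,
$$\|d\mathbf 1_{\mathcal E}\|_2\le\frac{C\tau}{\gamma\delta^2}\le\epsilon\tau .$$

**Case 2: $p<\delta$.** Let $J=[(1-3\delta)T,T]$ and $\Xi=\max_{n\in J}|\xi_j(n)|$.

If $d>0$, then (9) shows that $n_j-1\in J$, and $\widehat\lambda\le I_j(n_j-1)$. If $d<0$, then $k_j\ge(1-\zeta_j)x_j$, so $k_j\in J$. In that case $\widehat\lambda\ge I_j(k_j)$ and $F_j(k_j)\ge F_j(n_j)$. Either way, Proposition 1(b), (5) and (9) give
$$|d|\le\Xi+C\rho D_j+CpD_j\big\{2\bar\zeta-c\,(1\wedge|d|/\bar D)\big\}_+ .$$
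The last term vanishes unless $|d|\le C\bar D\bar\zeta$. Hence
$$|d|\le\Xi+C\rho D_j+C\bar\zeta\,(\bar D\wedge pD_j).\tag{10}$$

Lemma 3(ii) gives $D_j\le C(\gamma+\epsilon)h$. If $p\ge\sqrt q\vee P^{-10}$, the same lemma and (7) give $\bar D\le C\tau$. Otherwise (7) gives $pD_j\le C(1+\epsilon/\gamma)\tau$. The last two terms of (10) therefore have $L^2$ norm at most $C\epsilon\tau/A$.

By Lemma 3(i), $\sigma_j^2\le v_j+\Delta_j\le W+P^Ch\le(1+\rho)W$. Split the centered reward sum of arm $j$ at the left end of $J$, and apply Doob's inequality to the remaining part. This gives $\|\Xi\|_2\le(1+C\sqrt\delta)h$, and (7) completes the case. ∎

*Proof when $\omega\le1/2$.* Now every $\theta_a$ is zero and $\tau\ge\gamma rh/2$.

**(Step 1: the center.)** Let $G_a\equiv\mathbf 1\{\zeta_a\le\delta\}$, and define the first-passage times
$$H_a(\lambda)\equiv T^2\wedge\min\{n\ge1:F_a(n)+\xi_a(n)\le\lambda\}.$$
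The pairs $(G_a,H_a)$ are independent across arms. The argument of Step 3 in Appendix B shows that $|H_a(\lambda)/N_a(\lambda)-1|\le\delta$ whenever $G_a=1$ and $\beta/2\le N_a(\lambda)\le4T$.

The function $M(\lambda)\equiv\sum_a\mathbb E[H_a(\lambda)G_a]$ is nonincreasing. It exceeds $T$ where $\sum_aN_a=2T$, and is below $T$ where $\sum_aN_a=T/2$. Choose $\lambda_0$ between these levels so that $M\ge T$ to its left and $M\le T$ to its right.

Put $\kappa_a=x_a/D_a$ and $\Sigma=\sum_a\kappa_a$. Cauchy–Schwarz and Lemma 3(ii) give
$$\Sigma\ge\frac{(\sum_ax_a)^2}{\sum_ax_aD_a}\ge\frac{cT}{\gamma h}.\tag{11}$$

**(Step 2: one arm.)** Suppose that $|\lambda-\lambda_0|\le\delta D_a$ and $G_a=1$. By (5), the numbers $N_a(\lambda)$, $H_a(\lambda)$ and $H_a(\lambda)-1$ lie in $J_a\equiv[(1-C\delta)x_a,(1+C\delta)x_a]$. On this interval, $-xF_a'(x)\in[D_a/5,2D_a]$. The definition of $H_a$ then gives
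$$|H_a(\lambda)-N_a(\lambda)|\le CZ_a\kappa_a\varphi_a(x_a)+1.\tag{12}$$
For $\lambda'<\lambda$ in the same range, we claim that
$$c\kappa_a(\lambda-\lambda')-L^{-20}x_a\le\mathbb E\big[(H_a(\lambda')-H_a(\lambda))G_a\big]\le C\kappa_a(\lambda-\lambda')+L^{-20}x_a.\tag{13}$$

To see this, write $H=H_a(\lambda)$, $H'=H_a(\lambda')$, $S_n=n\xi_a(n)$ and $g(x)=x(\lambda-F_a(x))$. For small $\delta$ we have $g'\in[D_a/10,3D_a]$ on $J_a$. The walk $S_n$ has steps bounded by one. It first falls to $g(n)$ or below at time $H$, and to $g(n)-n(\lambda-\lambda')$ or below at time $H'$. So, when $G_a=1$,
$$S_{H'}-S_H=g(H')-g(H)-H'(\lambda-\lambda')+O(1+D_a).$$
Cap both times at $\lceil2x_a\rceil$, which changes nothing when $G_a=1$. Optional stopping, Cauchy–Schwarz and Lemma 2(ii) give
$$\big|\mathbb E[(S_{H'}-S_H)G_a]\big|\le C\sigma_a\sqrt{x_a}\,L^{-50}.$$
Since $\sigma_a\sqrt{x_a}\le x_aD_a$ and $1+D_a\le2x_aD_a/\beta$, dividing by $D_a$ proves (13).

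**(Step 3: summing over arms.)** Fix $d\in[L^{-10}h,\delta\tau/2]$ and put $\lambda_a^\pm=\lambda_0\pm(d-2\rho D_a)$. Let $Q=\sum_a(1+\zeta_a)x_a(1-G_a)$, so that $\mathbb EQ\le CL^{-50}T$.

At counts above $x_a/2$, the error in Proposition 1(b) is at most $2\rho D_a$. Proposition 1(c) thus gives, on $\mathcal G$,
$$
\begin{aligned}
\widehat\lambda>\lambda_0+d\ &\Longrightarrow\ \sum_aH_a(\lambda_a^+)G_a\ge T-T_0-Q,\\
\widehat\lambda<\lambda_0-d\ &\Longrightarrow\ \sum_aH_a(\lambda_a^-)G_a\le T .
\end{aligned}
$$
Compare the means of these sums with $M(\lambda_0\pm d/2)$ using (13). The first mean is at most $T-c\Sigma d$, and the second is at least $T+c\Sigma d$. Errors of order $L^{-20}T$ are absorbed here because $\Sigma d\ge cL^{-11}T$.

Split each summand as $N_a(\lambda_a^\pm)G_a+\{H_a(\lambda_a^\pm)-N_a(\lambda_a^\pm)\}G_a$. The sum of the first parts is within $2Q+2\mathbb EQ$ of its mean, and $\mathbb P(Q>L^{-20}T)\le CL^{-30}$. The second parts are independent. They are sub-Gaussian by (12) and Lemma 2(i), since $Z_aG_a\le\beta$. Hoeffding's inequality yields
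$$\mathbb P\big(\mathcal G,\ |\widehat\lambda-\lambda_0|>d\big)\le2e^{-cd^2/\varsigma^2}+CL^{-30},\qquad\varsigma^2\equiv\Sigma^{-2}\sum_a\big(\kappa_a^2\varphi_a(x_a)^2+1\big).\tag{14}$$

**(Step 4: the variance.)** Since $\kappa_a\varphi_a(x_a)\le x_a/\gamma$, (11) shows that the arms with $x_a\le r^2T$ contribute at most $Cr^2h^2$ to $\varsigma^2$. Every other arm has $\varphi_a(x_a)\le Crh$, by Lemma 3(ii) with $S=\{a\}$ and $q'=r^6$. The term $K/\Sigma^2$ is negligible. Hence $\varsigma\le Crh\le C\tau/\gamma$.

Take $\mathcal E=\mathcal G\cap\{|\widehat\lambda-\lambda_0|\le\delta\tau/2\}$. By (4) and (14), $\mathbb P(\mathcal E^c)\le CL^{-30}$. Integrating (14) gives
$$\|(\widehat\lambda-\lambda_0)\mathbf 1_{\mathcal E}\|_2\le C\tau/\gamma\le\epsilon\tau .\qquad∎$$

*Proof of Theorem 1.* Set $n^\star_{a,T}=x_a$. Proposition 1(a) and Lemma 3(i) give $m_a\le3x_a/\gamma$. Since $\log N_a$ is $1/\tau$-Lipschitz, on $\mathcal E\cap\{\zeta_a\le\delta\}$ we have
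$$\big|\log(n_{a,T}/x_a)\big|\le|\widehat\lambda-\lambda_0|/\tau+2\zeta_a+3/\gamma .$$
The complement has probability at most $CL^{-30}$, and there the left side is at most $2\ell$. It therefore contributes $o(\epsilon)$ to the $L^2$ norm. Lemmas 1 and 2 finish the proof, because $1/\gamma\le\epsilon/A$. ∎

### C.2 Proof of Theorem 2

**The hard family.** Arm 1 takes the values $\frac12\pm\frac1T$ with probabilities $(1\pm t)/2$, where $t\in\{0,T^{-0.3}\}$. Arm 2 is Bernoulli with mean $\frac12(1-x/\sqrt T)$. All other arms pay zero. Let $\mathsf n=1\vee n_{1,T}$.

At $x=-1$, arm 2 is optimal, $\Delta_1\ge1/(4\sqrt T)$ and $\sigma_{\mathsf{sub}}\le1/T$. For $0<x\le\sqrt T$, arm 1 is optimal and all other gaps are at least $x/(2\sqrt T)$. The regret guarantee therefore gives
$$\mathbb E_{-1}\mathsf n\le T^{1/2+o(1)},\qquad\mathbb E_x(T-n_{1,T})\le(\Lambda+o(1))\,T/x.\tag{15}$$
Generate $T$ rewards of arm 2 in advance. They are the only inputs whose law depends on $x$. Their Fisher information about $x$ is $(1-x^2/T)^{-1}$, which is $1+o(1)$ in the ranges used below.

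*Part (i).* Take $t=0$. Divide $[-1,5\Lambda]$ into at most $13\Lambda$ steps of length at most $1/2$. By (15), the median of $\mathsf n$ rises from at most $T^{1/2+o(1)}$ to at least $T/2$. Across some step it therefore grows by a factor of at least $T^{1/(27\Lambda)}$. By Pinsker's inequality, the laws at the two ends of that step are within $1/4+o(1)$ in total variation. Take the instance at the left end, with $k$ its median.

*Part (ii).* At $x=-1$, the divergence between the histories under the two values of $t$ is at most $CT^{-0.6}\,\mathbb E_{-1}\mathsf n=o(1)$. The two values of $\mu_1$ differ by $T^{-1.3}$. So, for one value of $t$,
$$\mathbb P_{-1}\big(|\widehat\mu-\mu_1|\ge T^{-1.3}/2\big)\ge1/3.$$
Fix that value.

Suppose a normal limit holds along every sequence $x_T\in[-1,5\Lambda]$. Its scale can be taken to be $s(x_T)$, where $s(x)$ is the median of $|\widehat\mu-\mu_1|$ divided by $\Phi^{-1}(3/4)$. Then $s(-1)\ge cT^{-1.3}$. The accuracy assumption and (15) give $s(5\Lambda)\le CT^{-1.4}$. The grid has $O(\ell)$ steps, so some adjacent points satisfy $s(x)\ge\vartheta s(x')$ for a constant $\vartheta>1$.

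The likelihood ratio between adjacent points has bounded moments of every order. Hölder's inequality thus gives $\mathbb P_x(E)\le C_p\mathbb P_{x'}(E)^{1/p}$ for every $p>1$. Apply this to $E=\{|\widehat\mu-\mu_1|>zs(x)\}$ and let $T\to\infty$:
$$2\Phi(-z)\le C_p\{2\Phi(-\vartheta z)\}^{1/p}.$$
This is false for $p<\vartheta^2$ and large $z$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 3

The event $\mathcal G^c$ costs at most one in expectation. On $\mathcal G$, the pilot and one further pull of each arm cost at most $4K\beta$. Put $R\equiv(W-v_1)/h$. Since $y\mapsto y/\sqrt{y+\sigma_1^2}$ is increasing,
$$R\le\mathcal B_2+\beta^{3/2},\qquad v_a/h\le\mathcal B_\infty\quad(a\ne1).\tag{16}$$

**(Step 1: a pathwise bound.)** Let
$$Y\equiv\min_{n\le T}\big\{\xi_1(n)+\tfrac\gamma2\varphi_1(n)+\theta_1h\chi(n)\big\}.$$
On $\mathcal G$ we have $\widehat\lambda\ge I_1(k_1)\ge\mu_1+Y+\tau\log\pi_1-h$. For $a\ne1$ and $n=n_a-1\ge1$, the inequality $I_a(n)\ge\widehat\lambda$ then gives
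$$\Delta_a\le\gamma(1+\zeta_a)^{1/4}\varphi_a(n)+\theta_ah\chi(n)+\tau\log\frac{T\pi_a}{n\pi_1}+2h-Y .$$
By (19) below and Young's inequality,
$$\gamma(1+\zeta_a)^{1/4}\,n\varphi_a(n)\le\gamma hn+n\Delta_a/L+C(1+\zeta_a)(\gamma v_a/h+\beta^2).$$
Also $n\chi(n)\le TL$ and $\theta_aTh\le(1+\delta)v_a/h$, and at most one $\theta_a$ is nonzero. Sum over $a\ne1$, using the log-sum inequality and $\sum_a\pi_a\le2$. This gives
$$\Big(1-\frac1L\Big)\sum_a(n_a-1)\Delta_a\le(1+\delta)L\mathcal B_\infty+C\sum_{a\ne1}(1+\zeta_a)\Big(\frac{\gamma v_a}h+\beta^2\Big)+\mathcal M,\tag{17}$$
where
$$\mathcal M\equiv\sup_{0<n\le T}n\{\tau\log(T/n)-Y'\},\qquad Y'\equiv Y-2\gamma h-\tau\log(2/\pi_1).$$
The middle term of (17) has mean at most $C\gamma R+CK\beta^2$. It remains to bound $\mathcal M$.

**(Step 2: $v_1\le(1-\delta/10)W$.)** Here $Th\le10R/\delta$. Since $\mathcal M\le T\tau+T(-Y')_+$, Lemma 2(iii) gives
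$$\mathbb E\mathcal M\le C\gamma Th\{1+r\log(2/\pi_1)\}.$$
If $v_1=\omega W$, then $\pi_1\ge\omega\vee K^{-1}$, so $r\log(2/\pi_1)\le C$. Otherwise $r\log(2/\pi_1)\le C+\sqrt\omega\log^3(2K)$. In that case $\sigma_{\mathsf{sub}}^2\ge\omega W\ge\sigma_1^2$, so $\sqrt\omega\,Th\le\sqrt2\,\mathcal B_\infty$. Either way,
$$\mathbb E\mathcal M\le C\gamma\big(R/\delta+\mathcal B_\infty\log^3K\big).$$

**(Step 3: $v_1>(1-\delta/10)W$.)** Now $\theta_1\ge1+\delta/2$ and $R=qTh$. Put $U\equiv(\theta_1\ell/(2\epsilon)-Y/h)_+$. We claim that
$$\mathbb P(\mathcal G,\ U\ge u)\le e^{-\epsilon u},\qquad0<u\le2\ell/\epsilon .$$

By (6), a count $n$ at which the minimum in $\chi$ equals $\ell\sqrt{T/n}$ cannot make $U$ positive. So $U\ge u$ requires $-n\xi_1(n)\ge nuh+\theta_1h\epsilon T/2$ for some $n$. Take $\eta=2uh/(\theta_1W)$, which is at most $\delta/2$ by (4). A centered reward $X$ of arm 1 satisfies
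$$\mathbb Ee^{-\eta X}\le\exp\{(1+\eta)\eta^2W/2\}\le e^{\eta uh}.$$
Ville's inequality now bounds the probability by $\exp(-\eta\theta_1h\epsilon T/2)=e^{-\epsilon u}$, as claimed.

The event $\mathcal G\cap\{U\ge2\ell/\epsilon\}$ costs at most $1/T$ in expected regret. Let $\mathcal G'$ be the rest of $\mathcal G$. Integrating the tail gives $\mathbb E[e^{\epsilon U};\mathcal G']\le3\ell$.

Since $\epsilon\gamma\le\ell^{0.6}$, we have $Y'\ge h(y_0-U)$ with $y_0=(1+\delta/4)\ell/(2\epsilon)$. Moreover $\mathcal M\le T\tau e^{-Y'/\tau}$, and $h/\tau\le\epsilon$ by (7). Therefore
$$\mathbb E[\mathcal M;\mathcal G']\le6\ell\gamma Th\,e^{-hy_0/\tau}.$$

If $\epsilon\gamma q^{1/8}\le\delta/4$, then $hy_0/\tau\ge\ell/2$, and the right side is at most $6\ell\gamma\sqrt K$. Otherwise $q\ge\ell^{-5}$ and $hy_0/\tau\ge\ell^{0.4}/4$, so it is at most $\gamma qTh=\gamma R$.

Substituting these bounds into (17) and using (16) proves the theorem. ∎

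### D.2 Proof of Theorem 4

It suffices to consider $1\le\Lambda\le T^{o(1)}$.

**The logarithmic term.** Use the hard family of Appendix C.2 with $t=0$. Fix $u\in(0,1)$ and put $X=(1+u)\Lambda$. By (15), $\mathbb P_X(\mathsf n\ge uT/4)\ge u/4$.

Let $0\le y\le\sqrt\ell$. Under $\mathbb P_y$, the log-likelihood ratio against $\mathbb P_{-1}$ has mean $y^2/2+o(\ell)$ and variance $O(\ell)$. By Chebyshev's inequality, $\mathbb P_y(E)\ge u/4$ implies $\mathbb P_{-1}(E)\ge e^{-y^2/2-o(\ell)}$. Combining this with (15),
$$\mathbb P_y(\mathsf n\ge Te^{-w})\ge u/4\quad\Longrightarrow\quad w+y^2/2\ge\ell/2-o(\ell).\tag{18}$$
If $X\le\sqrt\ell$, apply (18) with $y=X$ and $w=\log(4/u)$. In all cases we obtain $X\ge(1-o(1))\sqrt\ell$. Letting $u\downarrow0$ proves the first claim.

Now suppose $\mathcal I_T\le\epsilon$. We may assume $\Lambda\le L$, so that $\epsilon X=O(\ell)$. Let $f(x)=\mathbb E_x\log\mathsf n$. The Cramér–Rao inequality gives $|f'|\le(1+o(1))\epsilon$ on $[0,X]$, and Chebyshev's inequality gives $f(X)\ge\ell-o(\ell)$.

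Take $y=\epsilon\wedge X$, so that $y=\epsilon-o(\sqrt\ell)$. Then $f(y)\ge\ell-\epsilon(X-y)-o(\ell)$. Since $\mathbb P_y(\log\mathsf n\ge f(y)-2\epsilon)\ge3/4$, (18) yields
$$\epsilon(X-y)+y^2/2\ge\ell/2-o(\ell).$$
Hence $\epsilon X\ge\ell/2+\epsilon^2/2-o(\ell)$. Letting $u\downarrow0$ gives $\Lambda\ge(1-o(1))L$.

**The $\sqrt K$ term.** Every policy has expected regret at least $c\sqrt{KT}$ on some Bernoulli instance with a unique best arm, when $2\le K\le T$ [16]. So $\Lambda\ge c\sqrt K$. In view of the previous bound, it remains to treat $\epsilon\le1$ and $K\ge64$.

Let all arms be Bernoulli$(1/2)$, and choose $j$ with $\mathbb En_{j,T}\le T/K$. Raise the mean of arm $j$ by $s\in[0,s^\star]$, where $s^\star=3\Lambda/\sqrt T$. Put $\bar n=\lceil16T/K\rceil$ and
$$\Psi=\log\big((1\vee n_{j,T})\wedge\bar n\big).$$
This variable has standard deviation at most $\epsilon$, and it depends on arm $j$ only through its first $\bar n$ rewards. The Cramér–Rao inequality gives $|\frac{d}{ds}\mathbb E_s\Psi|\le\epsilon\sqrt{5\bar n}$.

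Jensen's inequality gives $\mathbb E_0\Psi\le\log(2T/K)$. At $s^\star$, the regret guarantee forces $\mathbb P(n_{j,T}\ge T/2)\ge1/2$. Thus $\log\bar n$ is a median of $\Psi$, and $\mathbb E_{s^\star}\Psi\ge\log\bar n-\epsilon$. Consequently
$$1\le\log8-\epsilon\le\epsilon s^\star\sqrt{5\bar n}\le30\,\epsilon\Lambda/\sqrt K .\qquad∎$$

## E Auxiliary results

**Lemma 2.**

*(i) $\mathbb P(Z_a>z)\le Ce^{-cz(z\wedge\beta)}$ for $z\ge1$.*

*(ii) Every deterministic convex combination $\bar\zeta$ of the $\zeta_a$ satisfies $\|\bar\zeta\|_2\le C/\gamma$ and $\mathbb P(\bar\zeta>\delta^2)\le L^{-100}$.*

*(iii) $\mathbb E\max_{n\le T}\big(|\xi_a(n)|-\gamma\varphi_a(n)/2\big)_+\le Ch$.*

*Proof.* An arm with $\sigma_a=0$ has $\xi_a\equiv0$, so assume $\sigma_a>0$. Put $s_i=\sigma_a2^{-i/2}$ and $w_i=1+|\log(s_i/h)|$. On the block $2^i\le n<2^{i+1}$ we have $n\varphi_a(n)\ge\sigma_a2^{i/2}w_i+\beta$. By the maximal form of Bernstein's inequality, the probability that $|\xi_a|>z\varphi_a$ somewhere in this block is at most
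$$2e^{-z^2w_i^2/8}+2e^{-z\beta/2}.$$
There are $O(\ell)$ blocks, and the numbers $\log s_i$ form an arithmetic progression. Summing proves (i).

By (i), $\|\bar\zeta\|_k\le C\sqrt k/\gamma$ for $1\le k\le\gamma^2$. Markov's inequality with $k=c\delta^4\gamma^2$, together with (4), proves (ii).

For (iii), the maximum of $|\xi_a|$ over block $i$ has $L^2$ norm at most $3s_i$, and $s_i\le1\wedge he^{w_i}$. Cauchy–Schwarz with $z=\gamma/2$ bounds the expectation by
$$Ch\sum_ie^{w_i-\gamma^2w_i^2/64}+C\ell e^{-\beta/4}\le Ch .\qquad∎$$

**Lemma 3.** *For $1\le x\le2T$ and $y=v_a/(xh^2)$,*
$$x\varphi_a(x)\le Chx(y^{1/4}+y)+C\ell\sqrt{x\Delta_a}+2\beta.\tag{19}$$
*Suppose that $x_a=N_a(\lambda_0)$ and $\sum_ax_a\in[T/2,2T]$. Then:*

*(i) $x_a\ge\beta\vee\frac{\gamma\beta}{\Delta_a+W}$ and $x_a\Delta_a\le P^CTh$.*

*(ii) If a set $S$ of arms has $\sum_Sx_a=pT$ and $\sum_Sv_a\le q'W$, then*
$$\frac1{pT}\sum_{a\in S}x_a\varphi_a(x_a)\le Ch\big\{(q'/p)^{1/4}+q'/p\big\}+\rho h/p .$$

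*Proof.* We have $\sigma_a\le\sqrt{v_a}+\sqrt{\Delta_a}$ and $\psi(s+s')\le3\psi(s)+3\psi(s')$. Also $\psi(h\sqrt y)\le Ch(y^{1/4}+y)$, and $\psi(s)\le C\ell(s+1/T)$ for $s\le1$. These give (19).

Some arm $b$ has $x_b\ge T/(2K)$, so $\lambda_0=F_b(x_b)\le2<F_a(\beta)$. Hence $x_a\ge\beta$. The identity $F_a(x_a)=F_1(x_1)$ gives
$$x_a\Delta_a\le\gamma x_a\varphi_a(x_a)+P^CTh.$$
Insert this into (19), and use Young's inequality and $Th\ge\beta^{3/2}$. With $y_a=v_a/(x_ah^2)$, the result is
$$x_a\varphi_a(x_a)\le Chx_a(y_a^{1/4}+y_a)+P^C\beta^{-1/2}Th .$$
Summing over $S$ and applying Jensen's inequality proves (ii). The right side is at most $CTh$, which proves the bound on $x_a\Delta_a$.

Applied to arm $b$, the same estimate gives $\lambda_0\le\mu_1+P^Ch$. On the other hand,
$$\lambda_0=F_a(x_a)\ge\mu_a+\gamma\beta/x_a-\tau\log(2K).$$
Since $P^Ch\le W$, we conclude that $\gamma\beta/x_a\le\Delta_a+W$. ∎

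## References

[1] Y. Fan, Y. Han, J. Lv, X. Xu and Z. Zhou. Precise asymptotics and refined regret of variance-aware UCB. NeurIPS, 2025. A later version is *Allocation stability and Wald inference under variance-aware UCB*, arXiv:2412.08843. Theorem numbers refer to the conference version.

[2] J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

[3] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

[4] A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. NeurIPS, 2021.

[5] K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595.

[6] Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126.

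[7] S. Praharaj and K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.

[8] Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472.

[9] K. Wang, Y. Ye and H. Zhong. Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841.

[10] B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj and K. Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.

[11] F. Hu, W. F. Rosenberger and L.-X. Zhang. Asymptotically best response-adaptive randomization procedures. *Journal of Statistical Planning and Inference*, 2006.

[12] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[13] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[14] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

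[15] W. M. Koolen. The Pareto regret frontier. NeurIPS, 2013.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
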